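# Trajectories can cost less than their vector fields: ReLU approximation of compositional systems with moving inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a compositional vector field whose nonlinear nodes are Lipschitz functions of at most $r\ge2$ variables. Gong, Kang and Fahroo approximate its flow map within $\epsilon$ by a ReLU network of size $O(\epsilon^{-1-r/2})$. The field itself requires order $\epsilon^{-r/2}$ in the worst case. We show that the flow map costs less than this if the inputs of the nodes keep moving. Suppose that each node with $r$ inputs has a group of inputs, its clock, whose motion has correlation dimension at least $\beta\in(0,1]$, uniformly over the trajectories. Suppose also that no nonlinear node depends on more than $q$ clocks. On a fixed horizon, size $\epsilon^{-r_*/2}$ then suffices, where $r_*=\max\{r-\beta/q,\ 2r/(2+\beta)\}$, up to a factor polynomial in $\log(1/\epsilon)$, the dimension and the constants of the system. For $q=1$ we prove a matching lower bound for every $r$ and $\beta$. For $q=\beta=1$, the optimal exponent is thus $2/3$ if $r=2$ and $(r-1)/2$ if $r\ge3$. We also find the optimal exponent $(d-1)/2$ for the finite-horizon Zubov function of Lipschitz systems in dimension $d\ge3$, on compact sets whose only equilibrium is exponentially stable.

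*Keywords:* ReLU neural network; Compositional functions; Flow maps; Lower bounds; Correlation dimension

## 1. Introduction

High-dimensional control systems are often assembled from components that each depend on a few variables. This helps to explain why deep networks can approximate their trajectories without the curse of dimensionality. Gong, Kang and Fahroo [1], building on [2], made the explanation quantitative for ReLU networks. If the nonlinear nodes of a vector field are Lipschitz functions of at most $r$ variables, then Yarotsky's theorem [3], applied node by node, approximates the field within $\epsilon$ by a network of size $O(\epsilon^{-r/2})$. Repeating this network in each step of Euler's method approximates the flow map, and a finite-horizon Lyapunov function, with size $O(\epsilon^{-1-r/2})$. It is noted in [1] that these bounds may be conservative.

Other constructions for ODEs and PDEs [4–6] also start from a network for the right-hand side. However the time stepping is organized, this approach cannot go below the order $\epsilon^{-r/2}$ that a single node requires in the worst case [3]. The system $\dot w=g(p)$, with a constant parameter $p\in\mathbb R^r$, shows that no approach can do so in general. In this example, however, the input of the node is at rest. When the input moves, the trajectories see the node only through integrals along curves, and much of its fine detail may be irrelevant.

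The closest earlier result known to us is in [7], which compares the description lengths of a time-varying field and of its solution paths. For Lipschitz fields on the plane, the exponents are $3$ and $2$, respectively. Such a field reads the whole state, so one trajectory passes through each point of its domain. A node of a compositional field reads only a few functions of the state. Its domain is crossed by a high-dimensional family of curves, which may slow down, turn and intersect.

In this paper we measure the motion of the node inputs by a new compositional feature $\beta\in(0,1]$, and we let $q$ count the moving groups of inputs that interact nonlinearly (Assumption 1). For $r\ge2$, set

$$r_*=\max\Big\{r-\frac{\beta}{q},\ \frac{2r}{2+\beta}\Big\}<r. \tag{1}$$

We obtain three results. (1) The flow map is approximated with size $\epsilon^{-r_*/2}$, up to logarithms and with polynomial dependence on the dimension and the constants of the system. (2) For $q=1$ this exponent is optimal for every $r$ and $\beta$, among ReLU networks of any architecture and with any real weights. (3) Under a scale-invariant form of the assumption, the upper bound extends to the finite-horizon Lyapunov function of [1] on sets containing the equilibrium.

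The case $q=\beta=1$ includes fields with one nonlinear layer whose node inputs have speed bounded away from zero. It also includes time-varying fields of any depth in which time is an input of every node with $r$ inputs. In this case the exponents of $1/\epsilon$ compare as follows.

| Node dimension | Flow map, bound in [1] | Vector field, optimal | Flow map, optimal |
|---|---|---|---|
| $r=2$ | $2$ | $1$ | $2/3$ |
| $r\ge3$ | $r/2+1$ | $r/2$ | $(r-1)/2$ |

The construction stores the fine detail of each node only near a sparse random fractal, and the same stored data serve all initial states. It draws on multilevel Monte Carlo for parametric integrals [8], randomized ODE solvers [9], random truncation of levels [10], and second moment estimates for percolation on trees [11]. The fraction $1/q$ arises as in the subsampling argument of Katz and Trevisan [12]. The lower bound combines sign counting [13] with a fractal version of the Sobolev estimate for the Radon transform [14].

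Section 2 introduces the class of systems, and Section 3 proves two lemmas on ReLU networks. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 treats the Lyapunov function, and Section 7 lists what remains open.

## 2. Compositional systems and clocks

As an illustration, consider $d$ coupled oscillators,

$$\dot\theta_i=\omega_i+\frac1d\sum_{j=1}^d g_{ij}(\theta_i,\theta_j), \tag{2}$$

where $2\le\omega_i\le3$ and the $g_{ij}$ are arbitrary 1-Lipschitz functions with values in $[-1,1]$. Each nonlinear node has two inputs, and the first increases with speed at least one. It therefore acts as a clock for the node.

In general, let $\phi(t;x)$ be the solution of

$$\dot y=f(y),\qquad y(0)=x\in D,\qquad 0\le t\le T, \tag{3}$$

where $D\subset\mathbb R^d$ is compact. Parameters, including parameterized controls, are states with zero derivative. Time may be a state with derivative one. We use the maximum norm $\|\cdot\|$ for distances and Lipschitz constants. Logarithms have base two.

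**Definition 1** (*Compositional Function*). After the linear nodes of [1] are merged into affine maps $A_0,\dots,A_n$, a compositional function has the form

$$z_v=A_v(y,u_1,\dots,u_{v-1}),\qquad u_v=g_v(z_v)\quad(1\le v\le n),\qquad f(y)=A_0(y,u_1,\dots,u_n).$$

The *general nodes* $g_v:\mathbb R^{d_v}\to\mathbb R$ are Lipschitz. A node given on a cube is extended by projection onto that cube. There is an edge from $w$ to $v$ if $A_v$ depends on $u_w$. The *ancestors* of $v$ are $v$ itself and the nodes with a path to $v$.

We write $L$ for a Lipschitz constant of $f$. The *sensitivity* $S\ge1$ is a constant with the following property: if $y$ is changed by at most $e$, and an error of at most $e$ is added to the output of each general node, then every $z_v$ and $u_v$ changes by at most $Se$. Unlike the sensitivities in [1], it also covers intermediate nodes.

**Definition 2** (*Clock*). The correlation integral [15] of a curve $c:[0,T]\to\mathbb R^k$ is

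$$\mathcal R(h)=T^{-2}\,\big|\{(s,t)\in[0,T]^2:\ \|c(s)-c(t)\|\le h\}\big|.$$

A subvector $c$ of $z_v$ is a *$\beta$-clock* of the node $v$ if there is a constant $\Lambda$ such that, for every $x\in D$, the curve $c(\phi(\cdot\,;x))$ satisfies

$$\mathcal R(h)\le\Lambda h^\beta\big(1+\log^+(1/h)\big)\qquad\text{for all }h>0. \tag{4}$$

Two nodes have the same clock if their clocks are given by the same affine expression.

**Assumption 1** (*Moving Inputs*). Let $r\ge2$ and $q\ge1$ be integers and let $\beta\in(0,1]$. Every general node has at most $r$ inputs. Every node with exactly $r$ inputs is assigned a $\beta$-clock. At most $q$ different clocks occur among the ancestors of any general node.

We let $B\ge2$ be a common upper bound for the following quantities:

- the numbers $d,n,q,T,e^{LT},S$ and $\Lambda$;
- the Lipschitz constants of the nodes and the absolute values of the coefficients of $A_0,\dots,A_n$;
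- the values of $\|y\|$ and $|u_v|$ along the trajectories (3).

**Remark 1.** Clocks that are combined only in $A_0$ do not increase $q$. Thus $q=1$ for fields with one nonlinear layer. Also $q=1$, at any depth, if all nodes with $r$ inputs share one clock, such as time. The system (2) has $r=2$ and $\beta=q=1$. For $D=[0,2\pi]^d$ and fixed $T$, its constant $B$ is polynomial in $d$.

The following criterion, proved in the Appendix, allows a clock to stop and turn around, as a position does in a mechanical system.

**Proposition 1.** *Let $c:[0,T]\to\mathbb R^k$ and $M,\gamma>0$. Suppose that either*

*(i) $\dot c$ is $M$-Lipschitz and $\|\dot c\|\ge\gamma$; or*

*(ii) $\dot c$ and $\ddot c$ are $M$-Lipschitz and $\max\{\|\dot c\|,\|\ddot c\|\}\ge\gamma$.*

*Then (4) holds with $\beta=1$ and with $\Lambda$ depending only on $k,T,M,\gamma$.*

## 3. Two properties of ReLU networks

A ReLU network is a directed acyclic graph in which each neuron applies $\sigma(t)=\max\{t,0\}$ to an affine function of inputs and earlier neurons. The outputs are affine. As in [2], edges may skip layers. The *size* is the number of weights and biases, which are arbitrary real numbers. For a map $\Phi$ on $D$, let $W(\Phi,\epsilon)$ be the least size of a network with uniform error at most $\epsilon$.

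Boolean gates are computed exactly by networks of constant size; see [16] for a general treatment of circuit emulation. We also use bit extraction [17]. Let $0<\gamma\le1$, and let $X\in[0,2^\ell)$ have fractional part at most $1-\gamma$. Its leading bit is

$$\gamma^{-1}\big[\sigma(X-2^{\ell-1}+\gamma)-\sigma(X-2^{\ell-1})\big]. \tag{5}$$

Subtracting and repeating gives all bits of $\lfloor X\rfloor$ with size $O(\ell)$.

The first lemma reads many entries of a table for about the price of one. It spreads the requests as in batch codes [18], and then merges them by the Chinese remainder theorem. That theorem is used for storage in a different network model in [19].

**Lemma 1** (*Reading a Table*). *Let $N\ge2$, and let $\Xi$ be a set of binary inputs of equal length. Consider an algorithm with $\rho$ rounds. Each round applies a Boolean circuit with at most $N$ gates to the bits available so far. It then reads at most $N$ bits, at addresses given by the circuit, from a fixed table of at most $N^2$ bits. The output of the last circuit is reproduced on $\Xi$ by a ReLU network of size at most $\rho N(\log(2N|\Xi|))^{C}$, where $C$ is absolute.*

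**Proof.** It suffices to implement the reading in one round, where at most $|\Xi|$ lists of addresses occur. Choose a prime $b\in[4N,8N]$ and regard addresses as points of $\mathbb F_b^2$. Apply a uniformly random invertible linear map, and call the resulting coordinates the row and the column.

Two distinct addresses share a row or a column with probability $2/(b+1)$. Call an address *isolated* in a list if it shares neither with a different address of that list. This has probability at least $1/2$. By a union bound, we can fix $1+\lceil\log(N|\Xi|)\rceil$ maps so that every address in every list is isolated for at least one of them. It remains to read the isolated addresses for one map.

Write the rearranged table, padded with zeros, as $(\mathsf T_{ij})_{0\le i,j<b}$. Let $\pi_0,\dots,\pi_{b-1}$ be the first $b$ primes. Their product $\Pi$ has $O(b\log b)$ bits. Let $j_l$ denote the $l$th of the $\lceil\log b\rceil$ bits of $j$. Choose integers $R_i,e_{l,0},e_{l,1}$ in $[0,\Pi)$ such that, for all $j$,

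$$R_i\equiv \mathsf T_{ij},\qquad e_{l,\iota}\equiv\mathbf 1[j_l=\iota]\pmod{\pi_j}.$$

By sorting, a Boolean circuit finds the isolated addresses. For each row $i$ it outputs a bit $\alpha_i$ telling whether the row contains one, and its column $j(i)$ if so. Form the integer

$$X=\sum_{i=0}^{b-1}\alpha_iR_i\prod_l e_{l,\,j(i)_l}.$$

Each factor costs constant size. Indeed, if $\iota$ is a bit and $0\le Z\le Z_0$, then

$$e_{l,\iota}Z=e_{l,0}\,\sigma(Z-\iota Z_0)+e_{l,1}\,\sigma\big(Z-(1-\iota)Z_0\big).$$

Distinct isolated addresses have distinct columns. Hence $X\equiv\mathsf T_{ij}\pmod{\pi_j}$ for every isolated address $(i,j)$.

The integer $X$ has $O(b\log^2b)$ bits, which we extract by (5) with $\gamma=1$. A Boolean circuit computes all remainders $X\bmod\pi_j$ and returns them, by sorting, to the positions of the requests. By Fact A in the Appendix, these circuits have size $b(\log b)^{O(1)}$. ♦

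The second lemma is the counting argument of Goldberg and Jerrum [13], in the form we need.

**Lemma 2** (*Counting*). *Let $\mathcal H$ be a finite family of maps $D\to\mathbb R^k$, each bounded by $M$ and $M$-Lipschitz. Suppose their mutual uniform distances exceed $4\epsilon$, where $\epsilon\le1/2$. If $W(\Phi,\epsilon)\le W$ for all $\Phi\in\mathcal H$, then*

$$\log|\mathcal H|\le CW\big(W+\log(1/\epsilon)\big),\qquad C=C(D,k,M).$$

**Proof.** Take an $\epsilon/(2M)$-net $D_0\subset D$ with $O(\epsilon^{-d})$ points. The networks of two members of $\mathcal H$ differ by more than $\epsilon$ in some output at some point of $D_0$. They are therefore separated there by a threshold in $\epsilon\mathbb Z\cap[-M-1,M+1]$.

There are $(d+W)^{O(W)}$ architectures. Fix one. At a given point, and for each of the at most $2^W$ activation patterns, all preactivations and outputs are polynomials of degree at most $W$ in at most $W$ parameters. Thus the signs of $|D_0|\,2^W(W+O(1/\epsilon))$ polynomials determine all comparisons with thresholds. Fact B in the Appendix gives the bound. ♦

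## 4. ReLU approximation of trajectories

**Theorem 1.** *Suppose that (3) satisfies Assumption 1, and let $r_*$ be given by (1). For $0<\epsilon\le1/2$,*

$$W\big(\phi(T;\cdot),\epsilon\big)\le\big(B\log(1/\epsilon)\big)^{C}\epsilon^{-r_*/2}, \tag{6}$$

*where $C$ depends only on $r$.*

**Proof.** We first construct an algorithm that reads about $\epsilon^{-r_*/2}$ entries of a table with about $\epsilon^{-r_*}$ entries. We then apply Lemma 1. Call a quantity *moderate* if it is at most $(B\log(1/\epsilon))^{C(r)}$, and write $X\lesssim Y$ if $X/Y$ is moderate.

Rescale time so that $T=1$, and assume $L\ge1$. Add an identity node for each coordinate of $y$, so that $f=a_0+\sum_va_vu_v$. These changes replace $B$ by a fixed power of $B$. Let $F=(n+1)B^2$, which bounds $\|f\|$ along the trajectories.

*Step 1: evaluation at a given resolution.* Put $h_j=2^{-j}$. A *cube of level $j$* in $\mathbb R^k$ is a translate of $[0,h_j)^k$ by a point of $h_j\mathbb Z^k$. For such a cube $Q\subset\mathbb R^{d_v}$, let $G_v(Q)$ be the value of $g_v$ at its lowest corner, rounded to a multiple of $h_j$.

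The *level $j$ evaluation* at $y$ treats the nodes in order. It computes $z_v^j=A_v(y,u_1^j,\dots,u_{v-1}^j)$ with error at most $h_j$. It then sets $u_v^j=G_v(Q)$, where $Q$ is the level $j$ cube containing $z_v^j$. The affine maps are evaluated by rounding their coefficients to sufficiently many digits, so equal affine expressions receive equal values. Each node commits an error of at most $(2B+1)h_j$. Hence

$$|u_v^j(y)-u_v(y)|,\ \ \|z_v^j(y)-z_v(y)\|\le\kappa_0h_j,\qquad \kappa_0=S(2B+1)+1. \tag{7}$$

Let $J_0$ be the least integer with $h_{J_0}^{1/2}\le1/(16L)$, and put

$$K=2+nB(1+\kappa_0)+2LF,\qquad H=2K+2^{J_0}(F+1),\qquad E=2He^{8L}.$$

Let $J_1$ be the least integer $\ge J_0$ with $Eh_{J_1}\le\epsilon$, and put

$$\kappa=\lceil\kappa_0+S(E+F)\rceil,\qquad\lambda=450\,\kappa^3qB(1+J_1)^3.$$

All these constants are moderate, and $h_{J_1}^{-1}\lesssim\epsilon^{-1}$.

*Step 2: Picard iteration.* Let $\Xi$ be the set of points of $h_{J_1}\mathbb Z^d$ within $h_{J_1}$ of $D$. Then $\log|\Xi|$ is moderate. For each input $\xi\in\Xi$, fix $x\in D$ with $\|x-\xi\|\le h_{J_1}$, and write $\phi(t)=\phi(t;x)$.

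The algorithm has stages $J=J_0,\dots,J_1$. In stage $J$, put $\delta=h_J$. The stage receives a polygonal curve $\eta$ with

$$\|\eta(t)-\phi(t)\|\le2H\delta e^{8Lt}\qquad(0\le t\le1), \tag{8}$$

and returns a polygonal curve $\eta^+$ satisfying half this bound. In the first stage, $\eta\equiv\xi$ satisfies (8).

Let $m$ be the least integer with $\lambda h_m^3\le\delta^2$, or $m=J$ if that is smaller. Then $h_m\le\delta^{1/2}$ and $h_m^{-1}\lesssim\delta^{-2/3}$. The knots of $\eta^+$ are the multiples $\tau$ of $h_m$ in $[0,1]$. Steps 3–5 compute, for every $v$ and every knot, a number $\widehat\Sigma_v(\tau)$ within $\delta$ of

$$\Sigma_v(\tau)=\delta\sum_{t\in\delta\mathbb Z\cap[0,\tau)}u_v^J(\eta(t)).$$

Given these numbers, compute $\eta^+(\tau)\in\delta\mathbb Z^d$ within $\delta$ of $\xi+\tau a_0+\sum_va_v\widehat\Sigma_v(\tau)$. The function $\dot\phi$ is $LF$-Lipschitz, so its Riemann sums with step $\delta$ have error at most $LF\delta$. By (7) and (8),

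$$\|\eta^+(\tau)-\phi(\tau)\|\le(K-LF)\delta+2HL\delta\int_0^\tau e^{8Lt}dt\le(K-LF)\delta+\tfrac14H\delta e^{8L\tau}.$$

Linear interpolation of $\phi$ between the knots has error at most $LFh_m^2\le LF\delta$, and $e^{8Lh_m}<2$. Therefore, as required,

$$\|\eta^+(t)-\phi(t)\|\le K\delta+\tfrac12H\delta e^{8Lt}\le H\delta e^{8Lt}.$$

After the last stage, $\eta^+(1)$ is within $\epsilon/2$ of $\phi(1;x)$. Since $2e^Lh_{J_1}\le\epsilon/2$, it is within $\epsilon$ of $\phi(1;x')$ for every $x'\in D$ with $\|x'-\xi\|\le h_{J_1}$.

*Step 3: a random estimate of $\Sigma_v(\tau)$.* If $m=J$, then $\delta^{-1}\le8\lambda$ is moderate, and we compute the sums directly from complete tables of the $G_v$. So assume $m<J$, and fix $\xi$, $v$ and $\tau$.

Let $\mathcal C$ be the set of clocks of the ancestors of $v$. If there are none, let $\mathcal C$ consist of time itself, which satisfies (4) with $\Lambda=2$. For $c\in\mathcal C$, write $c(t)$ for its true value along $\phi$, and $c^j(t)$ for its value in the level $j$ evaluation at $\eta(t)$. For the added time clock, both equal $t$. By (7) and (8), whenever $j\le J$ and $|s-t|\le h_j$,

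$$|u_v^j(\eta(t))-u_v(\phi(s))|\le\kappa h_j,\qquad\|c^j(t)-c(s)\|\le\kappa h_j. \tag{9}$$

Put $p_m=1$. For $m<j\le J$, let $p_j$ be

$$\min\big\{1,\ (\lambda h_j^{2+\beta}\delta^{-2})^{1/q}\big\}$$

rounded up to a power of two. Independently for each $c\in\mathcal C$, select cubes in the space of values of $c$ as follows. Keep all cubes of level $m$. Keep each level $j$ child of a kept cube independently with probability $p_j/p_{j-1}$. Let $\mathcal K^c_j$ be the union of the kept cubes of level $j$. These sets decrease with $j$, and a given point belongs to $\mathcal K_j^c$ with probability $p_j$.

For $m\le j\le J$ and each level $j$ interval $I\subset[0,1)$, choose $t_I$ uniformly from $I\cap\delta\mathbb Z$, independently of everything else. Put $\Delta_m(t)=u_v^m(\eta(t))$, and $\Delta_j(t)=u_v^j(\eta(t))-u_v^{j-1}(\eta(t))$ for $j>m$. Define

$$\chi_j(t)=\prod_{c\in\mathcal C}\frac{\mathbf 1[c^j(t)\in\mathcal K_j^c]}{p_j},\qquad Y_j=h_j\sum_{\substack{I\subset[0,\tau)\\ I\text{ of level }j}}\Delta_j(t_I)\chi_j(t_I),\qquad Y=\sum_{j=m}^JY_j.$$

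Since $\mathbb E\chi_j(t)=1$, telescoping gives $\mathbb EY=\Sigma_v(\tau)$. We claim that

$$\operatorname{Var}Y\le\delta^2/10. \tag{10}$$

Fix two times $s,t$. Let $i(c)$ be the finest level in $[m,j]$ at which $c^j(s)$ and $c^j(t)$ share a cube, with $i(c)=m$ if there is none. Both points lie in $\mathcal K_j^c$ with probability $p_j^2/p_{i(c)}$. Thus the covariance of $\chi_j(s)$ and $\chi_j(t)$ is $\prod_cp_{i(c)}^{-1}-1$. It vanishes if all $p_{i(c)}$ equal one. Otherwise it is at most $p_i^{-q}$, where $i=\max_ci(c)$ and $p_i<1$. Hence

$$0\le\operatorname{Cov}(\chi_j(s),\chi_j(t))\le\sum_{c\in\mathcal C}\sum_{i=m+1}^j\frac{\delta^2}{\lambda h_i^{2+\beta}}\,\mathbf 1\big[\|c^j(s)-c^j(t)\|\le h_i\big].$$

If $\|c^j(t_I)-c^j(t_{I'})\|\le h_i$, then (9) gives $\|c(s)-c(t)\|\le3\kappa h_i$ on all of $I\times I'$. By (4), the number of such pairs $(I,I')$ is at most $3\kappa B(1+J_1)h_i^\beta h_j^{-2}$. Moreover, $|\Delta_j|\le3\kappa h_j$ for $j>m$. Conditionally on the sample times, the variance of $Y_j$ is therefore at most

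$$\frac{27\kappa^3qB(1+J_1)\delta^2}{\lambda}\sum_{i\le j}\frac{h_j^2}{h_i^2}\le\frac{36\kappa^3qB(1+J_1)\delta^2}{\lambda}.$$

For $j=m$ the conditional variance is zero.

The conditional mean of $Y_j$ is $h_j\sum_I\Delta_j(t_I)$. Its terms are independent. By (9), $\Delta_j$ stays within $3\kappa h_j$ of a constant on each $I$, also for $j=m$. So the variance of the conditional mean is at most $9\kappa^2h_j^3\le9\kappa^2\delta^2/\lambda$. Together these bounds give $\operatorname{Var}Y_j\le\delta^2/(10(1+J_1)^2)$. Summing standard deviations over the levels proves (10).

*Step 4: storage and search.* We first check that

$$p_jh_j^{-r}\lesssim\delta^{-r_*},\qquad p_jh_j^{-1}\lesssim\delta^{-r_*/2}\qquad(m\le j\le J). \tag{11}$$

For $j=m$ we have $h_m^{-r}\lesssim\delta^{-2r/3}\le\delta^{-r_*}$. For $j>m$, put $h_*=\delta^{2/(2+\beta)}$. If $h_j\ge h_*$, then $p_jh_j^{-r}\le\delta^{-2r/(2+\beta)}$. On $[\delta,h_*]$, the power function $(h^{2+\beta}\delta^{-2})^{1/q}h^{-r}$ is largest at an endpoint. Its values there are $\delta^{-(r-\beta/q)}$ and $\delta^{-2r/(2+\beta)}$. This proves the first bound. The second follows because $(p_j/h_j)^2\le p_jh_j^{-r}$ for $r\ge2$.

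By (7) and (8), all computed node inputs and clock values lie in boxes of moderate size. Enlarge these boxes by $3\kappa+2$. For the levels $m,\dots,J$ and the cubes in these boxes, store:

- all sample times, and the list of kept cubes;
- all values $G_w(Q)$ for the nodes with fewer than $r$ inputs;
- for each ancestor $w$ of $v$ with a clock $c$, the values $G_w(Q)$ for those level $j$ cubes whose projection on the clock coordinates is within $3\kappa h_j$ of $\mathcal K_j^c$.

A given value in the last item is stored with probability at most $(6\kappa+3)^rp_j$. By (11) and $r_*\ge r-1\ge1$, the expected number of records is $\lesssim\delta^{-r_*}$.

We must find the nonzero terms of $Y_j$ without visiting every interval. Let $c$ be the clock of the earliest ancestor of $v$ with $r$ inputs, or time if there is no such ancestor. The complete tables in the second item suffice to compute $c^j(t)$ for any $t$. Call a level $j$ interval $I$, with left endpoint $s_I$, *active* if

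$$\operatorname{dist}\big(c^j(s_I),\mathcal K_j^c\big)\le3\kappa h_j.$$

All intervals of level $m$ are active. By (9), $\chi_j(t_I)\ne0$ implies that $I$ is active. The parent $I'$ of an active interval $I$ is also active, because $\|c^{j-1}(s_{I'})-c^j(s_I)\|\le3\kappa h_j$ and $\mathcal K_j^c\subset\mathcal K_{j-1}^c$. We can therefore list the active intervals level by level, testing only the children of active intervals. Each test inspects at most $(6\kappa+3)^r$ cubes. A given interval is active with probability at most $(6\kappa+3)^rp_j$, so by (11) the expected number of active intervals is $\lesssim\delta^{-r_*/2}$.

For each active $I$, run the level $j$ evaluation of the ancestors of $v$ at $\eta(t_I)$. Stop with $\chi_j(t_I)=0$ as soon as a clock value falls outside its kept set. Until then, all required entries are stored. If the evaluation finishes and $j>m$, the entries for the level $j-1$ evaluation are stored as well. Indeed, by (9), each of its clock values is within $3\kappa h_j$ of the corresponding level $j$ value. Thus the stored records and the active intervals give $Y$ for all knots $\tau$ at once.

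*Step 5: fixing the random choices.* Call Steps 3 and 4 a *trial*. Let a trial return zero if the number of records, or of active intervals, exceeds ten times the above bound on its expectation. In the first case its records are discarded. By Markov's inequality, Chebyshev's inequality and (10), a trial is within $\delta$ of $\Sigma_v(\tau)$ with probability at least $7/10$.

Let $\widehat\Sigma_v(\tau)$ be the median of $k$ independent trials, with $k$ odd. By Hoeffding's inequality, it fails with probability at most $e^{-2k/25}$. Once the earlier stages are fixed, $\eta$ is determined by $\xi$, and there are at most $|\Xi|\,n(1+2^J)$ triples $(\xi,v,\tau)$. For a moderate $k$, some outcome of the trials therefore succeeds for all triples. Fix such an outcome, stage by stage.

*Step 6: the network.* Keep the records in sorted arrays and find them by binary search, simultaneously for all intervals in the current list. All numbers have moderately many bits, so the table has $\lesssim\epsilon^{-r_*}$ bits. The numbers of stages, nodes, trials, levels and binary search steps are moderate, and hence so is the number of rounds.

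Between two readings, the algorithm works on lists of length $\lesssim\epsilon^{-r_*/2}$, kept in order of time. It performs arithmetic on individual entries, removes inactive intervals, merges a list with the knots of $\eta$, and forms partial sums and medians. These operations take $\lesssim\epsilon^{-r_*/2}$ steps on a multitape Turing machine. Fact A and Lemma 1 give a network of size $\lesssim\epsilon^{-r_*/2}$ that maps the bits of each $\xi\in\Xi$ to the final value $\eta^+(1)$.

To accept real inputs, we take a median over shifted grids, in the spirit of [20]. Put $h=h_{J_1}$ and $\gamma=1/(2d+1)$. For $i=0,\dots,2d$, apply (5) to the coordinates of $x/h+i\gamma(1,\dots,1)$, after adding a fixed integer to make them nonnegative. Each coordinate has fractional part greater than $1-\gamma$ for at most one $i$. So at least $d+1$ shifts produce exactly the bits of a point of $\Xi$ within $h$ of $x$.

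Apply one copy of the network to each shift, and take the coordinatewise median using minima and maxima. A majority of the copies are within $\epsilon$ of $\phi(1;x)$, and so is their median. ♦

**Remark 2.** If all nodes are univariate, as in the power system of [1], Assumption 1 holds vacuously with $r=2$ and $\beta=q=1$. The exponent $3/2$ in [1] then improves to $2/3$ with no condition on the motion.

**Remark 3.** The saving does not depend on weights of very high precision. If the table is read by a Boolean sorting circuit instead of Lemma 1, the same proof gives size $\lesssim\epsilon^{-r_*}$ with rational weights of $O(\log(B/\epsilon))$ bits. In comparison, describing one Lipschitz node within $\epsilon$ takes order $\epsilon^{-r}$ bits in the worst case.

## 5. Lower bounds for trajectories

In this section we show that both terms in (1) are necessary when $q=1$. Let $\mathcal L$ be the set of 1-Lipschitz functions $g:\mathbb R^r\to[-1,1]$. Consider

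$$\dot s=1,\qquad\dot w=g\big(a+\psi(s)\omega\big),\qquad\dot a=\dot\omega=0, \tag{12}$$

where $a,\omega\in\mathbb R^r$. Take $T=1$ and $D=\{s=w=0,\ \|a\|\le2,\ |\omega|=1\}$, where $|\cdot|$ is the Euclidean norm. Denote the flow by $\phi_g$.

**Theorem 2.** *Let $r\ge2$, $\beta\in(0,1]$ and $r_*=\max\{r-\beta,\,2r/(2+\beta)\}$. There is a 2-Lipschitz function $\psi$ such that (12) satisfies Assumption 1 with $q=1$, and with $B$ independent of $g\in\mathcal L$. Moreover:*

*(i) There is $c_0>0$ such that, for all sufficiently small $\epsilon$,*

$$\sup_{g\in\mathcal L}W\big(\phi_g(1;\cdot),\epsilon\big)\ge c_0\,\epsilon^{-r_*/2}.$$

*(ii) There is a single $g\in\mathcal L$ for which $W(\phi_g(1;\cdot),\epsilon)$ is not $O(\epsilon^{-\gamma})$ for any $\gamma<r_*/2$.*

**Proof.** We construct the clock, and then two families of well-separated flow maps.

*The clock.* Let $\mathcal N=\{i\ge1:\lfloor\beta i\rfloor>\lfloor\beta(i-1)\rfloor\}$. Let $\nu$ be the law of $\sum_{i\in\mathcal N}b_i2^{-i}$, where the $b_i$ are independent fair bits. Exactly $2^{\lfloor\beta j\rfloor}$ intervals of level $j$ have positive $\nu$-measure. Their measures are equal and lie in $[h_j^\beta,2h_j^\beta]$.

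Let $\mu$ be the average of $\nu$ and Lebesgue measure on $[0,1]$. Let $\psi$ be the inverse of its distribution function, extended by constants outside $[0,1]$. Then $\psi$ is 2-Lipschitz and carries Lebesgue measure on $[0,1]$ to $\mu$. An interval of length $\ell$ has $\mu$-measure $O(\ell^\beta)$, so $a+\psi(s)\omega$ is a $\beta$-clock.

Along the trajectories, the products $\psi(s)\omega_i$ are differences of squares, and we compute them with univariate nodes $\min\{z^2,4\}$. Thus $g$ is the only node with $r$ inputs, and $q=1$. The $w$-component of the flow map is

$$\mathcal Xg(a,\omega)=\int g(a+\vartheta\omega)\,d\mu(\vartheta).$$

It is linear in $g$, and for $g\in\mathcal L$ it is bounded by one and 2-Lipschitz.

Fix a large $j$ and put $h=h_j$. For a level $j$ cube $Q$, let $\varphi_Q(z)=\operatorname{dist}(z,\mathbb R^r\setminus Q)$. Any sum of these bumps over distinct cubes belongs to $\mathcal L$.

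*The first family.* Let $\Theta$ be the set of sums $\sum b_i2^{-i}$, with $b_i\in\{0,1\}$, over the indices $1\le i\le j$ in $\mathcal N$. Let $\Gamma$ be the corresponding set for the indices outside $\mathcal N$. Each point of $h\mathbb Z\cap[0,1)$ is uniquely of the form $\gamma+\vartheta$ with $\gamma\in\Gamma$ and $\vartheta\in\Theta$. Also $|\Gamma|\ge h^{\beta-1}$.

The measure $\nu$ is the law of $\vartheta+hZ$, where $\vartheta$ is uniform on $\Theta$ and $Z\in[0,1]$ is independent of it. Put $k=\lceil1/\beta\rceil$. Any $k$ consecutive positive integers contain an element of $\mathcal N$. With probability $1/4$, the first two random digits of $Z$ are $1$ and $0$, and then $2^{-k}\le Z\le1-4^{-k}$. Hence

$$e_j:=\mathbb E\min\{Z,1-Z\}\ge4^{-k-1}.$$

For each level $j$ cube $P\subset[0,1)^{r-1}$, choose a subset $\Gamma_P\subset\Gamma$. Let $g$ be the sum of the bumps on the cubes

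$$\big(l+\gamma+\vartheta+[0,h)\big)\times P,\qquad l\in\{0,1\},\ \gamma\in\Gamma_P,\ \vartheta\in\Theta.$$

Take $\omega=(1,0,\dots,0)$ and $a=(\gamma,\text{center of }P)$, with $\gamma\in\Gamma$. The two parts of $\mu$ give

$$\mathcal Xg(a,\omega)=\frac h2\Big(e_j\,\mathbf 1[\gamma\in\Gamma_P]+\frac{|\Gamma_P|}{4|\Gamma|}\Big).$$

Two different choices have $\Gamma_P\ne\Gamma'_P$ for some $P$, say with $|\Gamma_P|\ge|\Gamma'_P|$. Then there is $\gamma\in\Gamma_P\setminus\Gamma'_P$, and at this $\gamma$ the outputs differ by at least $he_j/2$. We have obtained at least $2^{h^{\beta-r}}$ maps at mutual distances at least a constant times $h$. Lemma 2, with $h$ of order $\epsilon$, gives a lower bound of order $\epsilon^{-(r-\beta)/2}$. This proves (i) for $r\ge3$, where $r_*=r-\beta$.

*The second family.* Let $r=2$, so that $r_*=4/(2+\beta)$. By Fact C, there are at least $2^{h^{-2}/8}$ sums of bumps in $[0,1]^2$, any two of which differ on at least $h^{-2}/8$ squares. Let $g$ be the difference of two of them. Since $\int\varphi_Q^2=h^4/24$,

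$$\|g\|_{L^2}^2\ge h^2/192,\qquad\|\nabla g\|_{L^2}^2\le1.$$

For the unitary Fourier transform $\hat g$, it follows that

$$\int_{|\zeta|\le32/h}|\hat g(\zeta)|^2d\zeta\ge\frac{h^2}{192}-\frac{h^2}{1024}\ge\frac{h^2}{256}. \tag{13}$$

Put $\hat\mu(t)=\int e^{it\vartheta}d\mu(\vartheta)$. The function $\mathcal Xg(\cdot,\omega)$ vanishes outside $[-2,2]^2$. By Plancherel's theorem,

$$\int_{|\omega|=1}\int_{[-2,2]^2}|\mathcal Xg|^2\,da\,d\omega=\int|\hat g(\zeta)|^2\int_{|\omega|=1}|\hat\mu(\zeta\cdot\omega)|^2d\omega\,d\zeta. \tag{14}$$

For $0<\rho=|\zeta|\le32/h$, the inner integral on the right is

$$\begin{aligned}
2\int_{-\rho}^{\rho}\frac{|\hat\mu(t)|^2}{\sqrt{\rho^2-t^2}}\,dt
&\ge\frac2\rho\int_{-\rho}^{\rho}\Big(1-\frac{|t|}\rho\Big)|\hat\mu(t)|^2dt\\
&=2\iint\Big(\frac{\sin(\rho(\vartheta-\vartheta')/2)}{\rho(\vartheta-\vartheta')/2}\Big)^2d\mu(\vartheta)\,d\mu(\vartheta')\\
&\ge(\mu\times\mu)\{|\vartheta-\vartheta'|\le h/32\}\ \ge\ \tfrac14(h/32)^\beta.
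\end{aligned}$$

The last step uses $\mu\ge\nu/2$ and counts the pairs in a common interval of level $j+5$. By (13), the integral (14) is at least $2^{-15}h^{2+\beta}$. Its domain has measure $32\pi$, so

$$\sup_D|\mathcal Xg|\ge2^{-11}h^{1+\beta/2}.$$

Lemma 2, with $h$ of order $\epsilon^{2/(2+\beta)}$, gives a lower bound of order $\epsilon^{-2/(2+\beta)}$. This completes the proof of (i).

*A single system.* With locally uniform convergence, $\mathcal L$ is a compact metrizable space. Let $\mathcal L_k$ consist of the $g$ with $W(\mathcal Xg,\epsilon)\le k\epsilon^{1/k-r_*/2}$ for all $\epsilon\le1/2$. If (ii) fails, these sets cover $\mathcal L$. By Baire's theorem, the closure of some $\mathcal L_k$ then contains $(1-\theta)g_0+\theta\mathcal L$ for some $g_0\in\mathcal L$ and $\theta>0$.

All members of this closure satisfy $W(\mathcal Xg,2\epsilon)\le k\epsilon^{1/k-r_*/2}$. By linearity, the closure also contains copies of the above families, with distances multiplied by $\theta$. This contradicts Lemma 2 for small $\epsilon$. ♦

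**Remark 4.** For $\beta=1$, the lower bound (i) holds in each of the two classes named in the introduction. Here $\psi(s)=s$ on $[0,1]$, so $\mathcal Xg$ is produced by $\dot z=\omega$, $\dot w=g(z)$, which has a single nonlinear node.

For time-varying systems, the first family needs only $\dot w=g(t,p)$. For the second family, use

$$\dot s=1,\qquad\dot z=p,\qquad\dot w_1=g(s,z),\qquad\dot w_2=g(z,s),$$

with initial values $0\le s\le1$, $|z|\le2$, $|p|\le1$ and $w=0$. Since $g$ is supported in $[0,1]^2$, each segment integral $\mathcal Xg(a,\omega)$ equals $\|\omega\|^{-1}\le\sqrt2$ times a difference of two terms, each an output $w_i(1)$ or zero. Hence $\sup|\mathcal Xg|\le2\sqrt2\sup\|w(1)\|$, and the separation carries over.

## 6. A Lyapunov function for the domain of attraction

Let $f(0)=0$, and let $U$ be Lipschitz, zero at the origin and positive elsewhere. Following [1,21], augment (3) by $\dot w=U(y)$, $w(0)=0$, and put

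$$\bar V(x)=\tanh\big(\alpha w(T,x)\big),\qquad\alpha>0.$$

This is the finite-horizon Zubov function approximated in [1, Theorem 5]. As there, we use approximations of the form $\tanh(\alpha w^{NN})$, where $w^{NN}$ is a ReLU network. Every clock stops at the origin, so we replace (4) by the scale-invariant condition

$$\mathcal R(\|x\|h)\le\Lambda h^\beta\big(1+\log^+(1/h)\big)\qquad(x\in D\setminus\{0\},\ h>0). \tag{15}$$

**Theorem 3.** *(i) Suppose that the augmented field $(f,U)$ satisfies Assumption 1 with (15) in place of (4), and that $B\ge\alpha$. For $0<\epsilon\le1/2$, the function $\bar V$ is approximated on $D$ within $\epsilon$ with the size bound (6).*

*(ii) Let $d\ge3$, and let $f$ and $U$ be any Lipschitz functions on $\mathbb R^d$ as above. Suppose that the origin is locally exponentially stable and that $D$ contains no other equilibrium. Then size $O(\epsilon^{-(d-1)/2}\log^C(1/\epsilon))$ suffices, where $C=C(d)$.*

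*(iii) For $d\ge3$, $f(y)=-y$ and $D=[-1,1]^d$, size of order $\epsilon^{-(d-1)/2}$ is necessary in the worst case over a uniformly Lipschitz family of functions $U$.*

**Proof.** (i) Put $\rho_i=2^{-i}B$ and $D_i=\{x\in D:\rho_i/4\le\|x\|\le\rho_i\}$. The rescaled field $(f,U)(\rho_iy)/\rho_i$ is compositional. Its affine maps are the linear parts of the original ones, and its nodes are

$$z\mapsto\big(g_v(z_v(0)+\rho_iz)-u_v(0)\big)/\rho_i.$$

The Lipschitz constants and the sensitivity are unchanged. Trajectories from $D_i/\rho_i$ are bounded by $e^{LT}$, and node values along them by $Se^{LT}$. Condition (15) becomes (4) with constant $4\Lambda$. Theorem 1, with accuracy $\epsilon/B^2$, thus gives a network $w_i$ within $\epsilon/B$ of $w(T,\cdot)$ on $D_i$.

Let $k$ be least with $e^{LT}\rho_k\le\epsilon/B$. Then $\tilde w_k=0$ has error at most $\epsilon/B$ for $\|x\|\le\rho_k$. For $i=k-1,\dots,0$, define

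$$\tilde w_i=\tilde w_{i+1}+\max\big\{-\theta_i,\ \min\{\theta_i,\ w_i-\tilde w_{i+1}\}\big\},\qquad\theta_i=M\sigma(\|x\|-\rho_i/4).$$

This function lies between $\tilde w_{i+1}$ and $w_i$. It equals $\tilde w_{i+1}$ for $\|x\|\le\rho_i/4$. For large $M$, it equals $w_i$ at all points of $D$ with $\|x\|\ge\rho_i/2$. By induction, its error is at most $\epsilon/B$ on $D\cap\{\|x\|\le\rho_i\}$. Since $k=O(\log(B/\epsilon))$ and $\tanh$ is 1-Lipschitz, $w^{NN}=\tilde w_0$ has the required size and accuracy.

(ii) Represent $(f,U)$ by $d+1$ nodes, each with input and clock $y$. Then $r=d$ and $q=1$. By exponential stability, there is $t_0>0$ such that, for all small $x$,

$$\|x\|/2\le\|\phi(t_0;x)-x\|\le t_0e^{Lt_0}\|f(x)\|.$$

Together with compactness, this gives $\|f(x)\|\ge\gamma\|x\|$ on $D$ for some $\gamma>0$. By Gronwall's inequality, the curve $\phi(\cdot\,;x)/\|x\|$ has speed at least $\gamma e^{-LT}$, and its derivative is $L^2e^{LT}$-Lipschitz. Proposition 1 gives (15) with $\beta=1$. Part (i) applies with $r_*=d-1$.

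(iii) Let $g$ be any sum of bumps on level $j$ cubes in $[0,1)^{d-1}$. Write $y'=(y_2,\dots,y_d)$, and put

$$U(y)=\|y\|\big(1+g(y'/\|y\|)\big),\qquad U(0)=0.$$

These functions are uniformly Lipschitz, and $w(T,x)=(1-e^{-T})U(x)$. On the face $x_1=1$, the resulting $2^{h_j^{1-d}}$ functions are at mutual distances at least $(1-e^{-T})h_j/2$. They are uniformly bounded on $D$, so a small error $\epsilon$ in $\bar V$ forces an error $O(\epsilon)$ in $w^{NN}$. Lemma 2 completes the proof. ♦

## 7. Conclusions

Under Assumption 1, the flow map of a compositional system has a smaller worst-case complexity exponent than its vector field. When no nonlinear node combines different clocks, Theorems 1 and 2 determine this exponent exactly: it is $\frac12\max\{r-\beta,\,2r/(2+\beta)\}$. For fixed $r$, the upper bound remains polynomial in the dimension and in the other quantities collected in $B$, which include $e^{LT}$.

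Several questions remain open. For $q\ge2$, we do not know whether the term $r-\beta/q$ can be lowered toward $r-\beta$. For univariate nodes with no condition on the motion, the optimal exponent lies between $1/2$, required by $\dot w=g(p)$, and the value $2/3$ of Remark 2. The logarithmic factors have not been optimized. Finally, like the results of [1], ours concern the existence of networks and do not provide a training method.

## Appendix

The following known results are used in the proofs.

**Fact A** ([22,23]). *A multitape Turing machine that runs for at most $t\ge2$ steps on inputs of a given length at most $t$ is simulated by a Boolean circuit with $O(t\log t)$ gates. On such a machine, each of the following tasks takes $\ell(\log\ell)^{O(1)}$ steps on inputs of $\ell$ bits: sorting records of equal length, and reducing one integer modulo each integer in a list.*

**Fact B** (Warren's bound, in the form of [13]). *For $m\ge k$, any $m$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables have at most $(8e\Delta m/k)^k$ sign vectors in $\{-,0,+\}^m$.*

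**Fact C** (Varshamov–Gilbert bound, [24, Lemma 2.9]). *For $N\ge8$, the set $\{0,1\}^N$ contains at least $2^{N/8}$ words at mutual Hamming distances at least $N/8$.*

**Proof of Proposition 1.** Call a pair $(s,t)$ *close* if $\|c(s)-c(t)\|\le h$. Divide $[0,T]$ into $\lceil2MT/\gamma\rceil$ equal intervals. On each of them, some coordinate $\zeta$ of $c$ satisfies $|\dot\zeta|\ge\gamma/2$ throughout, or $|\ddot\zeta|\ge\gamma/2$ throughout.

In the first case, the close pairs within the interval have measure $O(h)$. In the second, split the interval at the point $t_0$ where $|\dot\zeta|$ is least. On each piece, $\zeta$ is monotone and $|\dot\zeta(t)|\ge\gamma|t-t_0|/2$. Hence $|\zeta(s)-\zeta(t)|\ge\gamma|s-t|\,|t-t_0|/4$, and the close pairs within the piece have measure at most

$$\int_0^T\min\Big\{T,\frac{8h}{\gamma u}\Big\}\,du=O\big(h(1+\log^+(1/h))\big).$$

It remains to treat pairs from different pieces $I,I'$. For a cube $Q$ of a grid with side $h$, let $m_I(Q)$ be the time in $I$ that $c$ spends in $Q$. Then $\sum_Qm_I(Q)^2$ is at most the measure of the close pairs in $I\times I$. The two values of a close pair lie in equal or adjacent cubes. By the Cauchy–Schwarz inequality, the close pairs in $I\times I'$ have measure at most $3^k\|m_I\|_{\ell^2}\|m_{I'}\|_{\ell^2}$. Summing over all pairs of pieces proves (4). ♦
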